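# Computational limits of conditional randomisation tests for Ising covariates with unknown parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether conditional randomisation tests with unknown covariate parameters can be run in polynomial time for Ising models. Assuming that learning with errors is hard, we obtain three negative answers. They hold for a nondegenerate, computable background law and $t$ weakly interacting targets, each with $d\ge n^{\epsilon}$ background neighbours, where $n$ is the sample size. First, every efficient sampler of exactly exchangeable copies returns the observed data with overwhelming probability. Second, every efficient test that is exactly conditional at all designs has trivial power against efficiently generated responses that depend on one target. This includes all efficient unbiased tests of a logistic regression coefficient. Third, approximation does not help when $td\ge n^{1+\epsilon}$ and the background second moment matrices have bounded norm. Averaged over nearby parameters and the active target, the power of any efficient resampling scheme that ignores the response is asymptotically at most its worst-case Type I error. The obstacle is computational: for nondegenerate, conditionally independent targets, exact conditional sampling detects a noisy copy of one target whenever $d\log n=o(n)$. Under the subexponential form of the assumption, we locate the computational boundary in a benchmark model up to polylogarithmic factors.

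## 1 Introduction

We consider testing whether a response $Y$ depends on target covariates $X\in\{\pm1\}^t$ once background covariates $Z\in\{\pm1\}^s$ are taken into account. The null hypothesis is
$$
H_0:\ Y\perp\!\!\!\perp X\mid Z. \tag{1.1}
$$
The conditional randomisation test (CRT) of Candès et al. (2018) compares the observed targets with copies drawn from the law of $X$ given $Z$. It is valid for every statistic and every response model, but that law must be known.

Lin, Xie, Tian and Huang (2025) remove unknown covariate parameters by conditioning on a sufficient statistic. In a Gaussian graphical model, their sampler is fast and moves the data whenever the degrees are somewhat below $n$, however many targets there are. For discrete covariates they permute values among rows with identical neighbours, which typically needs a sample size exponential in the degree. The first open problem in their discussion is to find tractable, useful samplers for further models, and they single out exponential family graphical models.

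The Ising model is the basic case, and a positive answer looks plausible. A target with $d$ neighbours has only $d+1$ sufficient statistics, so its $2^n$ possible columns fall into at most $(n+1)^{d+1}$ classes. Moreover, the construction of Besag and Clifford (1989) needs neither mixing nor irreducibility. Any reversible move within a class gives a valid test.

We show that even one such move is hard to find, and that other routes to an exact test are closed too. The negative results assume the hardness of learning with errors (LWE), a nondegenerate and computable background law, and weak interactions among the targets. They apply once $d\ge h$, where $h$ can be any positive power of $n$, or a power of $\log n$ under the subexponential form of LWE. There are three contributions.

*(i) Exact tests.* An efficient sampler of exactly exchangeable copies almost never changes the data (Theorem 1). An efficient test that is exactly conditional at every design cannot detect an efficiently generated response that depends on one target, even $Y=X_1$ (Theorem 2). The test need not use sampling. In particular, every efficient unbiased test of a logistic regression coefficient is asymptotically trivial on these random designs.

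*(ii) Approximate resampling.* We next allow any efficient sampler that ignores the response, such as a plug-in fit or a generative model. Suppose that the background second moment matrices have bounded norm and $td\gg nh\log^2n$. On average over nearby parameters and the active target, the power of the CRT then exceeds its worst-case Type I error by only $o(1)$ (Theorem 3).

*(iii) Sharpness.* In a benchmark model with $d\log n=o(n)$, a valid and consistent CRT always exists. An efficient one exists if $d\le(1-\epsilon)\log_2n$ or $td\ll n/\log^2n$ (Corollary 1). Under subexponential LWE, both conditions match the lower bounds up to polylogarithmic factors.

Section 2 gives the model and the assumptions. Sections 3 and 4 treat exact and approximate procedures, Section 5 gives the positive results, and Section 6 discusses their scope. All proofs are in Appendix A.

### 1.1 Related literature

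Exact conditional inference for logistic regression goes back to Cox (1958). Rosenbaum (1984) used it to build randomisation tests with an unknown propensity score. Algorithms enumerate the conditional sample space (Mehta and Patel, 1995) or walk on it (Diaconis and Sturmfels, 1998). Huang and Janson (2020) construct conditional knockoffs for discrete graphical models. Berrett et al. (2020) and Barber and Janson (2022) give approximate resampling schemes whose error bounds hold for all statistics. Theorem 3 limits guarantees of that kind. Its conclusion resembles the theorem of Shah and Peters (2020), but here the model is parametric and the testing problem is statistically easy.

Known hardness results for contingency tables concern worst-case margins (De Loera and Onn, 2004, 2006). They do not exclude a useful move on typical data. Montanari (2015) shows that estimation from a sufficient statistic alone can be hard. Risteski and Vuong (2026) construct Ising models for which learning to sample is cryptographically hard. Our results apply to models that are easy both to fit and to sample.

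Several ingredients come from cryptography. Random linear maps of binary vectors resist collisions (Ajtai, 1996; Goldreich et al., 1996), and Vafa and Vaikuntanathan (2025) prove related results for Gaussian matrices. For independent uniform background covariates, Theorem 1 is essentially a statistical translation of this fact. Proposition 1 uses the encryption of Regev (2009) and the idea of a hash key that secretly determines part of its input (Ishai et al., 2005; Hubáček and Wichs, 2015). It also uses embedding by rejection sampling (Hopper et al., 2002). To our knowledge, the lower bounds for general exact tests and for approximate resampling are new.

### 1.2 Notation

The data are $n$ independent copies of $(Y,X,Z)$, collected in $(\mathbf Y,\mathbf X,\mathbf Z)$. Subscripts on a matrix select columns, and $[t]=\{1,\dots,t\}$. All objects may depend on $n$. Throughout, $d\le n$, and $t$, $s$ and the number $M$ of copies are at most a fixed power of $n$.

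A sequence is *negligible* if it is $O(n^{-c})$ for every $c$. A procedure is *efficient* if a randomised Boolean circuit of size $n^{O(1)}$ reproduces its output law with negligible total variation error, uniformly over inputs. Two laws are *indistinguishable* if every efficient procedure accepts them with probabilities whose difference is negligible.

## 2 Covariate model and computational assumption

### 2.1 CRTs with Ising covariates

In a known graph, target $j$ has a set $N_j\subseteq[s]$ of $d$ background neighbours. These sets may overlap. Let $\mathcal E$ be the set of edges between targets. We take $Z\sim Q$ and
$$
P_\theta(x\mid z)\propto\exp\Big\{\sum_{j=1}^t x_j(\mu_j+b_j^\top z_{N_j})+\sum_{\{j,l\}\in\mathcal E}J_{jl}x_jx_l\Big\}, \tag{2.1}
$$
where $\theta=(\mu,J,b)$ and $b=(b_1,\dots,b_t)\in\mathbb R^{td}$. Every Ising model on the graph has this conditional law. For $t=1$ it is logistic regression.

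Given $\mathbf Z$, the sufficient statistic $\Phi$ consists of the column sums of $\mathbf X$, the products $\mathbf X_j^\top\mathbf X_l$ for $\{j,l\}\in\mathcal E$, and
$$
\Psi(\mathbf X)=(\mathbf Z_{N_j}^\top\mathbf X_j)_{j\in[t]}\in\mathbb Z^{td}.
$$
The level sets of $\Phi$ are called *fibres*. Given $(\mathbf Z,\Phi)$, the matrix $\mathbf X$ is uniform on its fibre.

A *sampler* maps $(\mathbf X,\mathbf Z)$ and independent randomness to copies $\mathbf X^{(1)},\dots,\mathbf X^{(M)}\in\{\pm1\}^{n\times t}$. Together with $\mathbf X^{(0)}=\mathbf X$, these are the *candidates*. Following Lin et al. (2025), we allow real scores $T_m=T(\mathbf Y,\mathbf X^{(m)},\mathbf Z;H)$, where $H$ depends on $(\mathbf Y,\mathbf Z)$ and symmetrically on the candidates. A statistic is *separate* if it does not use $H$. The CRT rejects when
$$
\frac{1+\#\{m\in[M]:T_m\ge T_0\}}{M+1}\le\alpha, \tag{2.2}
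$$
where $\alpha\in(0,1)$ is fixed. We also fix $\eta\in(0,1/2]$.

**Condition 1.** Under $Q$, the conditional probability that a coordinate equals $1$, given all the others, lies in $[\eta,1-\eta]$ and can be computed efficiently to $n$ bits.

Independent fair signs satisfy Condition 1. So does every Ising model with bounded local fields, for a suitable $\eta$. Let $\Theta$ be the set of parameters with
$$
\max_j\sum_l|J_{jl}|\le1-\eta,\qquad \|\mu\|_\infty\le2n,\qquad\|b\|_\infty\le 2n.
$$
The first bound is a Dobrushin condition. The other two only ensure that $\theta$ can be stored in a circuit.

### 2.2 Learning with errors

Let $\kappa=\kappa_n\le n$, and let $q$ be the smallest prime above $2n^2$. Draw $r,a_1,\dots,a_{4n}$ uniformly from $\mathbb Z_q^\kappa$. Let $e_1,\dots,e_{4n}$ be $\mathcal N(0,n)$ variables rounded to the nearest integer. All these draws are independent.

**Condition 2 (LWE).** The law of $(a_i,\ a_i^\top r+e_i \bmod q)_{i\le4n}$ is indistinguishable from the uniform law on $(\mathbb Z_q^{\kappa+1})^{4n}$.

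For $\kappa=\lceil n^\epsilon\rceil$, with any fixed $\epsilon\in(0,1)$, this is the standard assumption of lattice cryptography. By Regev (2009, Theorem 1.1 and Section 4), its failure would give polynomial-size quantum circuits that approximate worst-case lattice problems within polynomial factors, in infinitely many dimensions. The stronger *subexponential form* asserts Condition 2 with $\kappa$ a fixed power of $\log n$. Put
$$
\ell=\lceil\log^2n\rceil,\qquad h=(\kappa+1)\ell.
$$
Some hardness assumption is unavoidable. If $\mathrm P=\mathrm{NP}$, fibres can be sampled uniformly in polynomial time (Bellare et al., 2000).

## 3 Exact procedures

Say that $x\in\{\pm1\}^n$ is *isolated* by a matrix $\mathbf A$ if no other sign vector $x'$ satisfies $\mathbf A^\top x'=\mathbf A^\top x$. Our lower bounds rest on the fact that ordinary data cannot be told apart from data in which a target column is isolated.

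**Proposition 1.** Assume Conditions 1 and 2. For any sequence of $\theta\in\Theta$, $j\in[t]$ and $B\subseteq N_j$ with $|B|=h$, there is a random pair $(\mathbf X^*,\mathbf Z^*)$ with the following properties.

1. It is indistinguishable from $(\mathbf X,\mathbf Z)$.
2. Except with negligible probability, $\mathbf X^*_j$ is isolated by $\mathbf Z^*_B$.
3. The conditional law of $\mathbf X^*$ given $(\mathbf X^*_j,\mathbf Z^*)$ is that of $\mathbf X$ given $(\mathbf X_j,\mathbf Z)$.

The construction hides an encryption of each target value in the background covariates of its row. Decryption is additive. A holder of the key can therefore read from the sufficient statistic of any other column that some signs have been changed.

### 3.1 Exchangeable copies

**Theorem 1.** Assume Conditions 1 and 2 and $d\ge h$. Consider an efficient sampler for which each copy has the same conditional law as $\mathbf X$ given $\mathbf Z$, at all parameters in some nonempty open set. Then
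$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(\mathbf X^{(m)}\ne\mathbf X\text{ for some }m\in[M]\big)
$$
is negligible. Consequently, on $\Theta$ the test (2.2) has negligible power for every statistic and every response law.

The hypothesis is weaker than exchangeability. It covers the Besag–Clifford construction with any efficient local updates and polynomially many sweeps. It also covers exact conditional knockoffs.

### 3.2 Conditional, similar and unbiased tests

An exact test might be computed without producing any copies. Let $\varphi(\mathbf y,\mathbf x,\mathbf z)$ be the rejection probability of an arbitrary randomised test. It has *conditional level $\alpha$* if, for every $(\mathbf y,\mathbf z)$, its average over each fibre is at most $\alpha$. This includes all tests calibrated conditionally on $\Phi$ or on a finer statistic. It is *similar* if, for every $(\mathbf y,\mathbf z)$,
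$$
\mathbb E_\theta\{\varphi(\mathbf y,\mathbf X,\mathbf z)\mid\mathbf Z=\mathbf z\}=\alpha
$$
throughout a nonempty open set of parameters.

**Theorem 2.** Assume Conditions 1 and 2 and $d\ge h$. Consider an efficient test that has conditional level $\alpha$ or is similar. Its power is at most $\alpha$ plus a negligible term in each of the following cases.

1. The covariates follow (2.1) with $\theta\in\Theta$, and $Y$ is generated efficiently from $(X_j,Z)$ and independent randomness, for one $j\in[t]$.
2. We have $t=1$, and $(X,Y)$ is generated from $Z\sim Q$ by any efficient procedure.

To interpret the second case, consider the logistic regression
$$
\mathbb P(X=x\mid Y,Z)\propto\exp\{x(\mu+b^\top Z_{N_1}+\beta Y)\},\qquad Y\in\{\pm1\}.
$$
A test of $\beta=0$ that is unbiased at every design is similar, by continuity of its power function. Hence every efficient unbiased test has asymptotically trivial power on these designs, however large $\beta$ is. The requirement of exactness at every design matters here. It is the usual meaning of an exact test, and it lets us apply the guarantee to the designs of Proposition 1.

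## 4 Approximate resampling

We now drop all exactness requirements and judge a sampler by its unconditional error probabilities. Let $\operatorname{size}(\theta)$ be the supremum of the rejection probability of (2.2) over all statistics and all response laws satisfying $H_0$. If, given $\mathbf Z$, the candidates are within expected total variation distance $\delta$ of being exchangeable, then $\operatorname{size}(\theta)\le\alpha+\delta$.

For $A\subseteq[t]$, let $\operatorname{pow}_A(\theta)$ be the same supremum over all response laws that depend on the covariates only through $(X_A,Z)$. In both suprema the statistic may be tailored to the distribution. Neither the statistic nor the response law has to be efficient.

Fix $(\mu,J,b^0)\in\Theta$ with $\|b^0\|_\infty\le n$. Let $\Pi$ be the law of $\theta=(\mu,J,b)$ when $b\sim\mathcal N(b^0,n^{-1}I_{td})$. The sampler may know $Q$, $\mu$, $J$ and $b^0$, but not $b$. Define
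$$
\lambda=\max_j\big\|\mathbb E\,Z_{N_j}Z_{N_j}^\top\big\|_{\rm op},\qquad
\Delta_n=\frac{\lambda\,n\,h\log^2n}{td}.
$$

**Theorem 3.** Assume Conditions 1 and 2 and $d\ge h$. Let $A$ be a uniformly random subset of $[t]$ of size $k$. For every efficient sampler and all large $n$, the following hold.

1. With general statistics,
$$
\int\mathbb E_A\operatorname{pow}_A(\theta)\,d\Pi\le\int\operatorname{size}(\theta)\,d\Pi+C\big(k\Delta_n+n^{-1}\big).
$$
2. If both suprema are restricted to separate statistics, the same bound holds with $(kM\Delta_n)^{1/2}$ in place of $k\Delta_n$.

The constant $C$ depends only on $\eta$ and on the exponent in the polynomial bound for $t$ and $M$.

Thus, when $k\Delta_n\to0$, an efficient sampler cannot be both approximately valid for all statistics and powerful for some statistic.

The proof combines two facts. By Proposition 1, every column that an efficient sampler changes adds at least $2d/h$ to the squared displacement of $\Psi$. On the other hand, an explicit quadratic statistic ranks the observation ahead of every copy whose squared displacement is much larger than $\lambda n\log^2n$. The remaining copies therefore share most of their columns with the observation.

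## 5 Power analysis and sharpness

In this section $\mathcal E=\varnothing$, and $M$ is fixed with $(M+1)\alpha\ge1$. The response is
$$
Y=X_j\,\xi,\qquad \mathbb E\xi=\rho>0, \tag{5.1}
$$
where $\xi$ is an independent random sign and $j$ is unknown.

**Theorem 4.** Suppose $\min_l\mathbb E\operatorname{Var}(X_l\mid Z)\ge\gamma$ for a constant $\gamma>0$. The following hold uniformly in $j$ and in the parameters concerned, with statistics that depend on neither.

1. If $d\log n=o(n)$, uniform sampling from the fibre gives size at most $\alpha$. Its power against (5.1) tends to one when $n\rho^2/\log(2t)\to\infty$.
2. If $2^d\log n=o(n)$, the same is true for the local permutation sampler of Lin et al. (2025), which is efficient.
3. If $td\log^2n=o(n)$, $\max_l(\mu_l^2+\|b_l\|_2^2)=O(1)$ and $\rho$ is fixed, an efficient sampler has size at most $\alpha+o(1)$ and power tending to one.

For a direct comparison with Theorem 3, take $Q$ uniform, $\mu=0$, $b^0=0$, $\rho$ fixed and $j$ uniform on $[t]$. Call a sampler *successful* if $\int\operatorname{size}\,d\Pi\le\alpha+o(1)$ and some statistic has average power tending to one.

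**Corollary 1.** In this benchmark model, suppose $d\log n=o(n)$.

1. A successful sampler exists.
2. An efficient successful sampler exists if $d\le(1-\epsilon)\log_2n$ for a fixed $\epsilon>0$, or if $td=o(n/\log^2n)$.
3. Under Condition 2, no efficient sampler is successful if $d\ge h$ and $td/(nh\log^2n)\to\infty$.

Under subexponential LWE, $h$ is polylogarithmic in $n$. Up to such factors, efficient resampling succeeds only when neighbour configurations repeat or there are fewer parameters than observations.

## 6 Discussion

For Gaussian covariates, a move that preserves the sufficient statistic is a rotation. For binary covariates it is a short integer solution of a random linear system. This difference gives a conditional negative answer, for Ising models, to the sampling question of Lin et al. (2025). Under subexponential LWE, the logarithmic degree that their permutation update can handle is improvable only to a power of $\log n$.

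Several procedures lie outside these lower bounds. They include conservative tests that are not conditional, approximations calibrated for one statistic, and approximate samplers that use the response. Bonferroni combinations of approximate tests for single targets are also not covered. We make no claim about continuous exponential families.

One question remains for $td\ll n$. Theorem 4 gives efficient consistency there, but it does not identify the weakest signal that efficient resampling can detect. This appears to require hardness of discrepancy minimisation beyond the range treated by Vafa and Vaikuntanathan (2025).

## References

Ajtai, M. (1996). Generating hard instances of lattice problems. *Proc. STOC*.

Barber, R. F. and Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *Ann. Statist.* 50.

Bellare, M., Goldreich, O. and Petrank, E. (2000). Uniform generation of NP-witnesses using an NP-oracle. *Inform. Comput.* 163.

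Berrett, T. B., Wang, Y., Barber, R. F. and Samworth, R. J. (2020). The conditional permutation test for independence while controlling for confounders. *J. R. Statist. Soc. B* 82.

Besag, J. and Clifford, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* 76.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Statist. Soc. B* 80.

Cox, D. R. (1958). The regression analysis of binary sequences. *J. R. Statist. Soc. B* 20.

De Loera, J. A. and Onn, S. (2004). The complexity of three-way statistical tables. *SIAM J. Comput.* 33.

De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. *J. Symbolic Comput.* 41.

Diaconis, P. and Sturmfels, B. (1998). Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.* 26.

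Goldreich, O., Goldwasser, S. and Halevi, S. (1996). Collision-free hashing from lattice problems. ECCC TR96-042.

Hopper, N., Langford, J. and von Ahn, L. (2002). Provably secure steganography. *Proc. CRYPTO*.

Huang, D. and Janson, L. (2020). Relaxing the assumptions of knockoffs by conditioning. *Ann. Statist.* 48.

Hubáček, P. and Wichs, D. (2015). On the communication complexity of secure function evaluation with long output. *Proc. ITCS*.

Impagliazzo, R., Levin, L. and Luby, M. (1989). Pseudo-random generation from one-way functions. *Proc. STOC*.

Ishai, Y., Kushilevitz, E. and Ostrovsky, R. (2005). Sufficient conditions for collision-resistant hashing. *Proc. TCC*.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edn. AMS.

Lin, X., Xie, J., Tian, F. and Huang, D. (2025). Multivariate conditional randomisation tests with unknown covariate parameters. arXiv:2504.06685, version of November 2026.

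Mehta, C. R. and Patel, N. R. (1995). Exact logistic regression: theory and examples. *Statist. Med.* 14.

Montanari, A. (2015). Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.* 9.

Mourtada, J. and Gaïffas, S. (2020). An improper estimator with optimal excess risk in misspecified density estimation and logistic regression. arXiv:1912.10784.

Negrea, J. (2022). *Approximations and Scaling Limits of Markov Chains with Applications to MCMC and Approximate Inference*. PhD thesis, University of Toronto.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *J. Amer. Statist. Assoc.* 79.

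Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vafa, N. and Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. arXiv:2501.16517.

## Appendix A: Proofs

### A.1 Auxiliary results

**Lemma 1.** If $\max_j\sum_l|J_{jl}|\le1-\eta$, then $\operatorname{Cov}_\theta(X\mid Z=z)\preceq\eta^{-1}I_t$ for all $\mu$, $b$ and $z$. For $\theta\in\Theta$, the law $P_\theta(\cdot\mid z)$ can be sampled efficiently, uniformly in $\theta$.

*Proof.* Flipping $x_l$ changes the conditional probability of $X_j=1$ by at most $|J_{jl}|$. By path coupling, one step of Glauber dynamics contracts expected Hamming distance by the factor $1-\eta/t$. The total variation error after $u$ steps is therefore at most $te^{-\eta u/t}$, and the spectral gap is at least $\eta/t$ (Levin and Peres, 2017, Theorems 13.1 and 14.6). The Dirichlet form of $x\mapsto v^\top x$ is at most $\|v\|_2^2/t$, so its variance is at most $\|v\|_2^2/\eta$. ∎

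We next describe how to hide a vector in a draw from $Q$. Split $B$ into sets $B_1,\dots,B_{\kappa+1}$ of size $\ell$. Draw $w_1,\dots,w_{\kappa+1}$ independently and uniformly from $\mathbb Z_q^\ell$, and define the additive map
$$
\Lambda:\mathbb Z^B\to\mathbb Z_q^{\kappa+1},\qquad \Lambda(v)=(w_u^\top v_{B_u}\bmod q)_{u\le\kappa+1}.
$$
A *sweep* of $B_u$ resamples its coordinates in turn from their conditional laws under $Q$. A sweep preserves $Q$, and each of its outcomes has probability at most $(1-\eta)^\ell$.

To *embed* $c\in\mathbb Z_q^{\kappa+1}$ in a state $z$, do the following for $u=1,\dots,\kappa+1$. Draw independent sweeps of $B_u$, all starting from the current state, until an outcome $z'$ satisfies $w_u^\top z'_{B_u}\equiv c_u$. Make $z'$ the current state. Declare failure if $nq$ attempts do not suffice. Without failure, the final state satisfies $\Lambda(z_B)=c$.

**Lemma 2.** Assume Condition 1. Embed $4n$ independent uniform vectors in $4n$ independent draws from $Q$, using the same $\Lambda$. The outputs can be coupled with $4n$ independent draws from $Q$ so that, except with negligible probability, there is no failure and the two collections agree.

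*Proof.* Fix a state $z$ and an index $u$. Given $w_u$, let $p$ be the law of $w_u^\top z'_{B_u}$ after one sweep. Let $\tau$ be the total variation distance between $p$ and the uniform law on $\mathbb Z_q$. Two distinct sign vectors have the same product with $w_u$ with probability $1/q$. Thus $\mathbb E\sum_cp(c)^2\le1/q+(1-\eta)^\ell$, and the Cauchy–Schwarz inequality gives
$$
\mathbb E\tau\le\tfrac12\{q(1-\eta)^\ell\}^{1/2}. \tag{A.1}
$$
This is the leftover hash argument of Impagliazzo et al. (1989).

If $c_u$ had law $p$ and attempts were unlimited, the accepted outcome would have the law of an ordinary sweep. Using a uniform $c_u$ costs at most $\tau$ in a coupling. At most a fraction $2\tau$ of values have $p(c)<1/(2q)$. For the other values, failure has probability at most $e^{-n/2}$. The step can therefore be coupled with an ordinary sweep with error at most $3\tau+e^{-n/2}$.

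Couple the whole procedure, step by step, with the process that uses ordinary sweeps throughout. In that process the states are independent of $(w_u)$, and the final states are independent with law $Q$. Hence (A.1) applies at every step. The total error is at most
$$
4n(\kappa+1)\big[\tfrac32\{q(1-\eta)^\ell\}^{1/2}+e^{-n/2}\big],
$$
which is negligible because $\ell\ge\log^2n$. ∎

### A.2 Proof of Proposition 1

Given an input $(a_i,v_i)_{i\le4n}$ with entries in $\mathbb Z_q^\kappa\times\mathbb Z_q$, run the following construction.

1. Draw independent fair signs $\sigma_i$. Embed $c_i=(a_i,v_i+n\sigma_i)$ in a fresh draw from $Q$, obtaining $z_i$.
2. Draw $x_i\sim P_\theta(\cdot\mid z_i)$ independently, and keep row $i$ if $x_{ij}=\sigma_i$.
3. Output the first $n$ rows $(x_i,z_i)$ that are kept.

If an embedding fails or fewer than $n$ rows are kept, declare failure. In that case output a fixed background matrix with targets drawn from (2.1). Let $(\mathbf X^*,\mathbf Z^*)$ be the output when the input has the LWE law.

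*Property 1.* Suppose first that the input is uniform. Then the $c_i$ are uniform and independent of the $\sigma_i$. By Lemma 2, at negligible cost we may take the $z_i$ to be independent draws from $Q$, independent of the $\sigma_i$. The events $\{x_{ij}=\sigma_i\}$ are then fair coin tosses, independent of each other and of all the rows. So the kept rows have the true covariate law. Fewer than $n$ are kept with probability at most $e^{-n/2}$. Hence failure is negligible, and the output is within negligible total variation distance of $(\mathbf X,\mathbf Z)$.

By Condition 1 and Lemma 1, the construction is efficient apart from the initial draws from $Q$. These draws are independent of the input. The advantage of any distinguisher is an average over their values, so some fixed values achieve at least that advantage. Those values, together with $\theta$, can be stored in the circuit. Condition 2 now shows that the outputs under the two input laws are indistinguishable. Applied to the failure indicator, it also shows that failure is negligible under the LWE law.

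*Property 2.* Let $v_i=a_i^\top r+e_i$. Except with negligible probability, there is no failure and $|e_i|<n$ for every $i$. Define the additive map $\Gamma(v)=(-r,1)^\top\Lambda(v)\in\mathbb Z_q$. Every kept row satisfies
$$
\Gamma(z_{i,B})\equiv e_i+n\sigma_i=e_i+nx_{ij}.
$$
Suppose a sign vector $x'$ differs from $\mathbf X_j^*$ on a nonempty set $I$ of output rows, and $\mathbf Z_B^{*\top}x'=\mathbf Z_B^{*\top}\mathbf X_j^*$. Then $\sum_{i\in I}x_{ij}z_{i,B}=0$ over the integers. Applying $\Gamma$ gives
$$
\sum_{i\in I}(x_{ij}e_i+n)\equiv0\pmod q.
$$
Each summand lies between $1$ and $2n-1$. The sum therefore lies strictly between $0$ and $2n^2<q$, a contradiction.

*Property 3.* The selection of rows and the failure event depend on $x_i$ only through $x_{ij}$. The other coordinates of the output rows therefore keep their conditional law. The same is true of the output on failure. ∎

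### A.3 Proof of Theorem 1

We first record the consequence of Proposition 1 for arbitrary samplers.

**Lemma 3.** Assume Conditions 1 and 2 and $d\ge h$. For any efficient sampler, the following holds except with a probability that is negligible uniformly over $\theta\in\Theta$. For every $m\in[M]$,
$$
\|\Psi(\mathbf X^{(m)})-\Psi(\mathbf X)\|_2^2\ge\frac{2d}{h}\,\#\{j:\mathbf X_j^{(m)}\ne\mathbf X_j\}. \tag{A.2}
$$

*Proof.* Choose $\lfloor d/h\rfloor$ disjoint blocks of size $h$ in each $N_j$. For a target $j$ and one of its blocks $B$, consider the event that some copy has
$$
\mathbf X_j^{(m)}\ne\mathbf X_j\quad\text{and}\quad\mathbf Z_B^\top\mathbf X_j^{(m)}=\mathbf Z_B^\top\mathbf X_j.
$$
This event can be checked efficiently, and it is impossible when $\mathbf X_j$ is isolated by $\mathbf Z_B$. By Proposition 1, its probability is negligible along every sequence of $(\theta,j,B)$. Choosing a nearly worst triple for each $n$ makes the bound uniform. A union bound covers the at most $td$ pairs $(j,B)$.

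Outside these events, a changed column alters at least one entry of $\Psi$ in each of its blocks. Each alteration is a nonzero even integer. The column thus contributes at least $4\lfloor d/h\rfloor\ge2d/h$. ∎

To prove Theorem 1, condition on $\mathbf Z$ and fix $m$. Take two parameters in the open set that differ only in their $b$ components, say $b'$ and $b''$. Let $f=dP_{b''}/dP_{b'}$ be the likelihood ratio of the target matrix. The sampler preserves both laws, so under $b'$,
$$
\mathbb E\{f(\mathbf X)\mid\mathbf X^{(m)}\}=f(\mathbf X^{(m)}),\qquad \mathbb Ef(\mathbf X)^2=\mathbb Ef(\mathbf X^{(m)})^2.
$$
It follows that $\mathbb E\{f(\mathbf X)-f(\mathbf X^{(m)})\}^2=0$. By (2.1), this means that $(b''-b')^\top\{\Psi(\mathbf X^{(m)})-\Psi(\mathbf X)\}=0$ almost surely. Letting $b''-b'$ range over a basis shows that the sampler preserves $\Psi$. Every input has positive probability, so this holds at every parameter. Lemma 3 now shows that no column changes, except with negligible probability. If no column changes, the left side of (2.2) equals one. ∎

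### A.4 Proof of Theorem 2

Fix $(\mathbf y,\mathbf z)$. For a fibre $F$, write $\bar\varphi_F$ for the average of $\varphi$ and $\Phi_F$ for the value of $\Phi$. If the test is similar, then
$$
\sum_F|F|\,(\bar\varphi_F-\alpha)\exp(\theta^\top\Phi_F)=0
$$
on an open set. Distinct exponentials are linearly independent, so $\bar\varphi_F=\alpha$ for every $F$. It therefore suffices to treat tests of conditional level $\alpha$.

*Case 1.* Write $\mathbf Y=g(\mathbf X_j,\mathbf Z,\mathbf U)$, where $\mathbf U$ is independent randomness. Take $(\mathbf X^*,\mathbf Z^*)$ from Proposition 1 and put $\mathbf Y^*=g(\mathbf X_j^*,\mathbf Z^*,\mathbf U)$. Condition on $(\mathbf X_j^*,\mathbf Z^*,\mathbf U)$, and suppose that $\mathbf X_j^*$ is isolated by $\mathbf Z_B^*$.

Since $\Phi$ includes $\mathbf Z_B^{*\top}\mathbf x_j$, the set $\{\mathbf x:\mathbf x_j=\mathbf X_j^*\}$ is a union of fibres. By property 3, the law of $\mathbf X^*$ on this set is proportional to $\exp(\theta^\top\Phi)$. It is thus a mixture of uniform laws on fibres. The vector $\mathbf Y^*$ is fixed by the conditioning, so the conditional rejection probability is at most $\alpha$.

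By property 2, $\mathbb E\varphi(\mathbf Y^*,\mathbf X^*,\mathbf Z^*)$ is at most $\alpha$ plus a negligible term. Both $g$ and the test are efficient, so property 1 transfers this bound to the true data.

*Case 2.* In step 2 of the construction, draw $(x_i,y_i)$ from the given efficient procedure, and keep $y_i$ with its row. The proofs of properties 1 and 2 use nothing about the law of $x_i$ except efficient sampling, so they are unchanged. Since $t=1$, the fibre of an isolated column is a single point. There $\varphi\le\alpha$, and indistinguishability finishes the proof. ∎

### A.5 Proof of Theorem 3

We work under the joint law in which $\theta\sim\Pi$. For a target matrix $\mathbf x$, define
$$
S_\theta(\mathbf x)=\Psi(\mathbf x)-\mathbb E_\theta\{\Psi(\mathbf X)\mid\mathbf Z\}-n(b-b^0),\qquad D(\mathbf x)=\|S_\theta(\mathbf x)\|_2^2.
$$

**Step 1: The posterior score is sub-Gaussian.** Write the posterior density of $b$ given $(\mathbf X,\mathbf Z)$ as $e^{-V(b)}$. Then
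$$
-\nabla V(b)=S_\theta(\mathbf X),\qquad \nabla^2V(b)=nI+\operatorname{Cov}_\theta(\Psi\mid\mathbf Z).
$$
For $v=(v_1,\dots,v_t)\in\mathbb R^{td}$, independence of the rows and Lemma 1 give, for every $b$,
$$
\operatorname{Var}_\theta(v^\top\Psi\mid\mathbf Z)\le\eta^{-1}\sum_j\|\mathbf Z_{N_j}v_j\|_2^2.
$$
The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) gives $\mathbb P(\|\mathbf Z_{N_j}\|_{\rm op}^2\ge u)\le de^{-u/d}$ for $u\ge e^2\lambda n$. Take $u=e^2\lambda n\log(tn^2)$, and recall that $\lambda\ge1$ and $d\le n$. With probability at least $1-1/n$ over $\mathbf Z$, we obtain $\nabla^2V\preceq LI$ everywhere, where $L=n+u/\eta$.

For such $\mathbf Z$, Taylor's theorem gives
$$
1=\int e^{-V(b+v)}\,db\ge e^{-L\|v\|_2^2/2}\,\mathbb E\big[e^{v^\top S_\theta(\mathbf X)}\mid\mathbf X,\mathbf Z\big]. \tag{A.3}
$$
This property of log-smooth densities is known; see Negrea (2022).

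**Step 2: Large displacements increase $D$.** Put $\delta_m=\Psi(\mathbf X^{(m)})-\Psi(\mathbf X)$ and $R^2=2L\log(Mn)$. Given $(\mathbf X,\mathbf Z)$, the copies are independent of $b$. We may therefore use (A.3) conditionally on the copies, with $v$ a multiple of $\delta_m$. A Chernoff bound and a union bound show that $|\delta_m^\top S_\theta(\mathbf X)|\le R\|\delta_m\|_2$ for all $m$, except with probability $2/n$. In that case
$$
D(\mathbf X^{(m)})-D(\mathbf X)=\|\delta_m\|_2^2+2\delta_m^\top S_\theta(\mathbf X)\ge(\|\delta_m\|_2-R)^2-R^2. \tag{A.4}
$$
Let $\mathcal G$ be the event that (A.2) and (A.4) hold for all $m$. Since $\Pi(\Theta^c)$ is negligible, Lemma 3 gives $\mathbb P(\mathcal G^c)\le4/n$ for large $n$. Set $\Delta'=R^2h/(td)$, and note that $\Delta'\le C\Delta_n$.

**Step 3: General statistics.** Let $\widehat{\mathbf X}$ be the candidate that minimises $D$, with ties broken by lexicographic order on matrices. It is a symmetric function of the candidates. On $\mathcal G$, (A.4) gives $\|\Psi(\widehat{\mathbf X})-\Psi(\mathbf X)\|_2\le2R$. By (A.2), $\widehat{\mathbf X}$ then differs from $\mathbf X$ in at most $2R^2h/d$ columns. Averaging over $A$,
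$$
\mathbb P(\widehat{\mathbf X}_A\ne\mathbf X_A)\le2k\Delta'+4/n. \tag{A.5}
$$

Now fix $\theta$, $A$, a statistic $(T,H)$ and a response law. Represent the response row by row as $\mathbf Y=g(\mathbf X_A,\mathbf Z,\mathbf U)$, where $\mathbf U$ has independent uniform entries on $[0,1]$. Regard $\mathbf U$ itself as a response. It satisfies $H_0$.

For this null response, compute $\widehat{\mathbf Y}=g(\widehat{\mathbf X}_A,\mathbf Z,\mathbf U)$, and apply $(T,H)$ with $\widehat{\mathbf Y}$ in place of $\mathbf Y$. This is an allowed statistic, because $\widehat{\mathbf Y}$ is symmetric in the candidates. Its scores equal the original scores whenever $\widehat{\mathbf X}_A=\mathbf X_A$. Therefore
$$
\operatorname{pow}_A(\theta)\le\operatorname{size}(\theta)+\mathbb P_\theta(\widehat{\mathbf X}_A\ne\mathbf X_A).
$$
Both suprema are measurable in $\theta$, being suprema of continuous functions. Integrating and using (A.5) proves part 1.

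**Step 4: Separate statistics.** We may assume $kM\Delta'\le1$. Let $W=R^2/(kM\Delta')^{1/2}$, so that $W\ge R^2$. Let $\omega$ be an independent uniform variable on $[0,1]$, and put $K(\mathbf x)=\lfloor D(\mathbf x)/W+\omega\rfloor$. For each value of $\omega$, define a separate statistic for the null response $\mathbf U$ by
$$
T'(\mathbf U,\mathbf x,\mathbf Z)=-K(\mathbf x)+\pi^{-1}\arctan T\big(g(\mathbf x_A,\mathbf Z,\mathbf U),\mathbf x,\mathbf Z\big).
$$
Suppose that

- (a) every copy has $K(\mathbf X^{(m)})\ge K(\mathbf X)$;
- (b) every copy with $K(\mathbf X^{(m)})=K(\mathbf X)$ has $\mathbf X_A^{(m)}=\mathbf X_A$.

Then $T_m'\ge T_0'$ implies $T_m\ge T_0$, so rejection with $T$ implies rejection with $T'$. Hence $\operatorname{pow}_A(\theta)-\operatorname{size}(\theta)$ is at most the probability that (a) or (b) fails.

On $\mathcal G$, every copy has $D(\mathbf X^{(m)})\ge D(\mathbf X)-R^2$. Thus (a) fails with probability at most $R^2/W$ over $\omega$. A copy with $K(\mathbf X^{(m)})=K(\mathbf X)$ has $D(\mathbf X^{(m)})-D(\mathbf X)<W$, so (A.4) gives $\|\delta_m\|_2^2\le6W$. By (A.2), it changes at most $3Wh/d$ columns. Thus (b) fails with probability at most $3kMWh/(td)$ over $A$. The total is at most $4(kM\Delta')^{1/2}+4/n$, which proves part 2. ∎

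### A.6 Proofs of Theorem 4 and Corollary 1

*Parts 1 and 2.* Since $\mathcal E=\varnothing$, the target columns are independent given $\mathbf Z$. Both samplers redraw each column independently and uniformly from a cell of a partition that depends only on $\mathbf Z$. In part 1 the cells are the fibres of that column, and there are at most $N=(n+1)^{d+1}$. In part 2 they fix the counts within each neighbour configuration, and there are at most $N=(n+1)^{2^d}$. In both cases $\log N=o(n)$, and the true conditional law is uniform on each cell. The candidates are therefore exchangeable, so the size is at most $\alpha$.

Use $T=\max_l\mathbf y^\top\mathbf x_l$. Let $I_{lm}$ be the set of rows in which $\mathbf X_l^{(m)}$ differs from $\mathbf X_j$. Then
$$
\mathbf Y^\top\mathbf X_j-\mathbf Y^\top\mathbf X_l^{(m)}=2\sum_{i\in I_{lm}}\xi_i,
$$
and the $\xi_i$ are independent of these sets. Suppose every $I_{lm}$ has at least $\gamma n/4$ elements. By Hoeffding's inequality, $T_0>\max_{m\in[M]}T_m$ except with probability $tMe^{-\gamma n\rho^2/8}\to0$. It remains to bound the sizes of the sets.

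Let $X'$ be a conditionally independent copy of $X$ given $Z$, and put $\nu_l=\mathbb E(X_l\mid Z)$. Since $\mathbb E\nu_l^2\le1-\gamma$ for every $l$,
$$
\mathbb P(X_l'\ne X_j)=\tfrac12(1-\mathbb E\nu_j\nu_l)\ge\gamma/2.
$$
Among $n$ independent such pairs, fewer than $\gamma n/4$ disagree with probability at most $e^{-\gamma^2n/8}$. This bound applies directly to $I_{lm}$ for $l\ne j$.

For $l=j$, condition on $\mathbf Z$ and let $P$ be the law of $\mathbf X_j$. The pair $(\mathbf X_j,\mathbf X_j^{(m)})$ gives mass $P(x)P(x')/P(F)$ to points $x,x'$ of a cell $F$. Put $\zeta=e^{-\gamma^2n/16}$. Cells with $P(F)<\zeta$ have total mass at most $N\zeta$. On the other cells, the law of the pair is at most $\zeta^{-1}P\otimes P$. Averaging over $\mathbf Z$,
$$
\mathbb P(|I_{jm}|<\gamma n/4)\le N\zeta+\zeta^{-1}e^{-\gamma^2n/8}=(N+1)\zeta\to0.
$$
A union bound over $l$ and $m$ completes both parts.

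*Part 3.* Hold out the first $\ell$ rows. On the other rows, fit each target by the estimator of Mourtada and Gaïffas (2020, Corollary 2), which is computed from ridge-penalised logistic regressions. For $d+1$ features of squared norm at most $\varrho_1$ and a parameter of squared norm at most $\varrho_2$, its expected excess logarithmic loss is $O((d+\varrho_1\varrho_2)/n)$. Here $\varrho_1=d+1$, $\varrho_2=O(1)$ and the model is correct. The expected Kullback–Leibler divergence from the true law is therefore $O(d/n)$ per entry.

Form each copy by redrawing the held-out rows from the fitted laws. By Pinsker's inequality, the expected total variation distance between the true and fitted laws of these rows is $\epsilon_n=O((\ell td/n)^{1/2})\to0$. Under $H_0$, replacing the observed held-out rows by a fitted draw makes the candidates exchangeable. The size is thus at most $\alpha+\epsilon_n$, as in Berrett et al. (2020).

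For power, compute $T$ on the held-out rows only. Replace the copies by draws from the true law, at a cost of $M\epsilon_n$. The preceding argument, with $\ell$ in place of $n$, bounds the Type II error by
$$
M\epsilon_n+tM\big(e^{-\gamma^2\ell/8}+e^{-\gamma\ell\rho^2/8}\big)\to0.\qquad∎
$$

*Proof of Corollary 1.* Here $n\|b_l\|_2^2\sim\chi_d^2$ and $d=o(n)$. With $\Pi$-probability tending to one, $\|b_l\|_2^2\le1/2$ for every $l$. On this event,
$$
\mathbb E\nu_l^2=\mathbb E\tanh^2(b_l^\top Z_{N_l})\le\|b_l\|_2^2\le1/2.
$$
Theorem 4 applies with $\gamma=1/2$ and gives parts 1 and 2. For part 3, we have $\lambda=1$ and $\Delta_n\to0$. If an efficient sampler has average size at most $\alpha+o(1)$, Theorem 3 with $k=1$ bounds its average power by $\alpha+o(1)$. It is therefore not successful. ∎
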